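# The Price of Nestedness in Assortment Optimization with a Capacity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a retailer who lists products in a single order. Each customer chooses among the first $C$ entries, where the capacity $C\le M$ is random or unknown. Optimal assortments for different capacities need not be nested, so one list cannot always be optimal for all of them. The *price of nestedness* is the worst-case ratio between the expected profit of a retailer who observes $C$ and that of the best list. We determine it, including the leading constant, for three standard choice models. It is asymptotic to $\ln M/(\ln\ln M)^2$ under the multinomial logit model and to $\ln M/\ln\ln M$ under the Markov chain model. Under the nested logit model it is exactly $\sum_{m=1}^M(\sqrt m-\sqrt{m-1})^2\sim\frac14\ln M$, and no regular choice model is worse. For the multinomial logit model, the bound is attained by an efficiently computable random list that does not depend on the distribution of $C$. When the preference weights are at most one, requiring a deterministic list that is good for every capacity doubles the price asymptotically.

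## 1. Introduction

In many assortment problems the capacity is not a single number. An online retailer shows the same ranked list to a customer who reads three entries and to one who reads three hundred. A chain may require its large stores to carry everything that its small stores carry. In both cases the assortments used at different capacities must be nested.

Under the multinomial logit (MNL) model, optimal assortments need not have this property. Rusmevichientong, Shen, and Shmoys (2010, Example 2.1) give four products whose optimal assortments for capacities $1,2,3,4$ are
$$\{4\},\qquad \{2,4\},\qquad \{1,2,3\},\qquad \{1,2,3,4\}.$$
Product 4 leaves and then returns. In that example little is at stake, since the prefixes of the list $(4,2,1,3)$ lose at most about 2% of the optimal profit. We ask how much can be at stake in general, and whether the answer depends on the choice model.

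### 1.1 The Model

There are $N$ products with marginal profits $w_i>0$. A customer who is offered $S$ selects $i\in S$ with probability $\theta_i(S)$. Let
$$f(S)=\sum_{i\in S}w_i\theta_i(S)\qquad\text{and}\qquad Z_C=\max\{f(S):|S|\le C\},\quad C=1,2,\ldots$$
We assume that $Z_1>0$. A choice model is *regular* if $\theta_i(S)\ge\theta_i(S')$ whenever $i\in S\subseteq S'$. Regularity gives
$$f(S\cup\{i\})\le f(S)+f(\{i\})\le f(S)+Z_1\qquad\text{and}\qquad Z_C\le CZ_1. \tag{1}$$

We study three regular models. Given preference weights $v_i>0$, write $V(S)=\sum_{i\in S}v_i$ and $R(S)=\sum_{i\in S}v_iw_i$.

- **MNL.** Here $\theta_i(S)=v_i/(1+V(S))$.
- **Markov chain (MC).** A customer walks among the products with initial distribution $\nu$ and substochastic transition matrix $P$, where $P^t\to0$. She buys the first offered product that she visits, and buys nothing if the walk ends first.
- **Nested logit (NL).** Dissimilarity parameters lie in $(0,1]$. Our lower bound needs only one nest, for which $\theta_i(S)=v_iV(S)^{\gamma-1}/(1+V(S)^\gamma)$.

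Each of the last two classes contains the first.

A *ranking* $\sigma$ is a list of distinct products, not necessarily all of them. Let $\sigma[C]$ be the set of its first $C$ entries, or of all its entries if there are fewer. For a maximum capacity $M\ge2$, the price of nestedness of an instance is
$$\Pi=\max_X\ \frac{\mathsf E[Z_X]}{\max_\sigma \mathsf E[f(\sigma[X])]}, \tag{2}$$
where $X$ ranges over random variables with values in $\{1,\ldots,M\}$.

There is an equivalent form without a prior. Apply the minimax theorem to the finite game with payoff $f(\sigma[C])/Z_C$, giving capacity $C$ a weight proportional to $Z_C\Pr\{X=C\}$. We obtain
$$\frac1\Pi=\max_{\text{random }\sigma}\ \min_{C\le M}\ \frac{\mathsf E[f(\sigma[C])]}{Z_C}. \tag{3}$$
Allowing only deterministic rankings in (3) defines the *deterministic price*.

Let $\Pi_{\rm MNL}(M)$, $\Pi_{\rm MC}(M)$, $\Pi_{\rm NL}(M)$, and $\Pi_{\rm REG}(M)$ be the suprema of $\Pi$ over the three classes and over all regular models, with any number of products. Throughout, $L=\ln M$, and asymptotic statements refer to $M\to\infty$.

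### 1.2 Contributions and Organization

Our main results are summarized below. Each entry comes with matching upper and lower bounds.

| Choice model | Price of nestedness | Result |
|---|---|---|
| Multinomial logit | $(1+o(1))\,\ln M/(\ln\ln M)^2$ | Theorem 2.2 |
| Markov chain | $(1+o(1))\,\ln M/\ln\ln M$ | Theorem 3.1 |
| Nested logit, and all regular models | $\sum_{m=1}^M(\sqrt m-\sqrt{m-1})^2$ | Theorem 4.1 |

The worst deterministic price is exactly $\sqrt M$ in all of these classes (Proposition 4.2). For MNL instances with $v_i\le1$, it falls to $(2+o(1))\ln M/(\ln\ln M)^2$ (Theorem 2.3). The lower bound proofs use only that the offered sets are nested and respect the capacities, so leaving blank positions in the list does not help.

The three rates reflect how much a cheap product near the top of the list can harm the expensive products below it. Under the nested logit model, one such product can remove almost all of their profit. Under the Markov chain model, we show that the harm can be kept proportional to the gain (Lemma 3.2). The retailer can then serve each of $K$ capacity ranges with about a $1/K$ share of its optimal assortment. These shares need about $K$ times less room, so each range can be about $K$ times as wide, which saves one factor of $\ln\ln M$. Under the MNL model, the harm accumulates only through the denominator $1+V(S)$, which saves a second factor.

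These separations are asymptotic and emerge slowly. For realistic $M$ the useful bound is the last one in the table, which is below $2.33$ for $M\le200$.

Sections 2, 3, and 4 treat the three models in turn. Section 5 discusses extensions.

### 1.3 Literature Review

The closest work is that of Gallego, Li, Truong, and Wang (2020) on product framing. They compare a nested family with the benchmark $\mathsf E[Z_X]$ and obtain a $6/\pi^2$ fraction of it when the number of pages viewed is new better than used in expectation. Davis, Topaloglu, and Williamson (2015) obtain a factor $1/2$ when products are added one at a time, which corresponds to uniform $X$. Inequality (9) below is the device behind these results, and a bound of $O(\ln M)$ for arbitrary $X$ follows from it easily. Aouad and Segev (2021) give an approximation scheme for the best display under the MNL model. That result concerns computing the denominator of (2), rather than the size of the ratio.

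In the cascade model, a customer buys the first acceptable product in the order displayed. Chen, Li, and Yang (2020) obtain a $1/e$ fraction of the analogous benchmark when $X$ has an increasing failure rate. Brubach, Grammel, Ma, and Srinivasan (2021) show that no constant fraction is possible there for arbitrary $X$. Our hard instances follow the same general idea as theirs, in which increasingly rare customers view increasingly large groups of more profitable products. To our knowledge, the growth rate of (2) had not been determined for any of our three models, and no $o(\ln M)$ bound was known for MNL or Markov chain choice.

Formulation (3) is an incremental maximization problem. Bernstein, Disser, Groß, and Himburg (2022) give constant ratios for a broad class of monotone objectives, but assortment profit is not monotone.

The Markov chain model is due to Blanchet, Gallego, and Goyal (2016). Its connection with optimal stopping is well known; see also Feldman and Topaloglu (2017). We use the externality adjustment of Désir, Goyal, Segev, and Ye (2020) in Lemma 3.3. The facts about excessive functions that we need are in Dynkin and Yushkevich (1969).

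## 2. The Multinomial Logit Model

We begin with an example showing that a very popular product can defeat every deterministic ranking.

**Example 2.1.** Take one product with $(v,w)=(1/\epsilon,1)$ and $M$ products with $(v,w)=(\epsilon,1/(\epsilon\sqrt M))$. As $\epsilon\to0$, every set containing the first product earns $1$, while a set of $a$ other products earns $a/\sqrt M$. Thus $Z_1\to1$ and $Z_M\to\sqrt M$. A ranking that starts with the first product loses a factor $\sqrt M$ at capacity $M$. Any other ranking loses at least that factor at capacity $1$.

Either randomization or a bound on the weights removes this obstruction.

**Theorem 2.2** (Price of Nestedness under MNL)**.** *We have*
$$\Pi_{\rm MNL}(M)=(1+o(1))\frac{\ln M}{(\ln\ln M)^2}.$$
*A random ranking attaining the upper bound in (3) can be computed from $O(\log M)$ capacitated MNL problems and one linear program with $O(\log M)$ variables and constraints. The lower bound holds with $N\le2M$ and all $v_i\le1$.*

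**Theorem 2.3** (Deterministic Rankings)**.** *Over MNL instances with all $v_i\le 1$, the supremum of the deterministic price is $(2+o(1))\ln M/(\ln\ln M)^2$.*

We prove Theorem 2.2 in this section. Theorem 2.3 uses the same lemmas and is proved in Appendix B.

### 2.1 A Target-Tracking Algorithm

An optimal assortment $A$ for capacity $C$ can be found by the StaticMNL algorithm of Rusmevichientong, Shen, and Shmoys (2010). It satisfies $R(A)\ge Z_C$. Also, $w_i\ge Z_C$ for each $i\in A$, since otherwise deleting $i$ would increase the profit. The following algorithm takes just enough products from a sequence of optimal assortments to meet given profit targets.

**TrackMNL**

**Inputs:** Capacities $c_1<\cdots<c_K$, with optimal assortments $A_k$ and profits $z_k=Z_{c_k}$; targets $0=F_0\le F_1\le\cdots\le F_K$; and an initial list $S_0$ with at most one product.

**Description:** Let $S$ be the set of products listed so far. For $k=1,\ldots,K$, perform stage $k$: while $f(S)<F_k$ and $A_k\not\subseteq S$, append a product of $A_k\setminus S$ with the largest $v_iw_i$.

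**Output:** The resulting ranking.

The analysis treats $\ln(1+V(S))$ as a budget that each stage spends.

**Lemma 2.4** (Cost of Meeting the Targets)**.** *Let $0<\eta<1$, and define*
$$U_k=\ln(1+V(S_0))+\frac1{1-\eta}\left(\frac{Z_1}{z_1}+\sum_{j=1}^k\frac{F_j-F_{j-1}}{z_j}\right).$$
*Suppose that $F_k+Z_1\le\eta z_k$ for $1\le k\le K$ and that $\eta e^{U_K}\le1$. Then every appended product increases the profit. Stage $k$ appends at most $\eta e^{U_k}c_k$ products and ends with profit at least $F_k$.*

*Proof.* Suppose that stage $k$ appends product $i$ to $S$, producing $S'$. Direct substitution gives
$$(1+V(S'))\,(w_i-f(S'))=(1+V(S))\,(w_i-f(S)).$$
Since $w_i\ge z_k>f(S)$, the profit increases. By (1), $f(S')\le F_k+Z_1\le\eta z_k$. Hence
$$\ln\frac{1+V(S')}{1+V(S)}=\ln\frac{w_i-f(S)}{w_i-f(S')}\le\frac{f(S')-f(S)}{(1-\eta)z_k}. \tag{4}$$

Let $f_j$ be the profit after stage $j$, with $f_0=f(S_0)$. By induction, $f_j\le F_j+Z_1$. Since $z_j$ is nondecreasing, the sum $\sum_{j=1}^k(f_j-f_{j-1})/z_j$ is nondecreasing in each of $f_1,\ldots,f_k$ and nonincreasing in $f_0$. We may therefore bound it by substituting $F_j+Z_1$ for $f_j$ when $j\ge1$, and $0$ for $f_0$. Summing (4) then shows that $1+V(S)\le e^{U_k}$ throughout stage $k$.

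If the stage ends with $A_k\subseteq S$, then $f(S)\ge z_ke^{-U_k}\ge\eta z_k\ge F_k$. So the target is always met.

Finally, suppose that the stage has appended $a$ products and that $f(S)<F_k$ still holds. The selection rule gives $R(S)\ge aR(A_k)/c_k\ge az_k/c_k$, whereas $R(S)<F_ke^{U_k}$. The stage therefore appends at most $c_kF_ke^{U_k}/z_k+1$ products. Since $1\le c_kZ_1/z_k$ by (1), this number is at most $c_ke^{U_k}(F_k+Z_1)/z_k\le\eta e^{U_k}c_k$. □

### 2.2 A Random Ranking

While little of the budget has been spent, stage $j$ finishes far before position $c_j$, so it also serves smaller capacities. This lead shrinks as the budget is spent. We will start spending at a random stage. For capacities that are powers of two, averaging over the start makes the benefit of stage $j$ to capacity $c_k$ proportional to $\kappa(j-k)$, where
$$\kappa(d)=\min\{1,\max\{0,1-d/n\}\}$$
and $n$ is an integer parameter. The next lemma says how to divide the spending among the stages. Its proof appears in Appendix A.

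**Lemma 2.5** (Spending Rates)**.** *For all $0<z_1\le\cdots\le z_K$ and every integer $n\ge1$, there exist $\mu_1,\ldots,\mu_K\ge0$ such that*

(a) $\sum_{j}\mu_jz_j\,\kappa(j-k)\ge z_k$ *for all $k$;*

(b) $\sum_j\mu_j\le1+K/n$;

(c) $\sum_{j\le k}\mu_jz_j\le nz_k$ *for all $k$.*

Fix $n\ge1$, and set
$$\eta=2^{-n-3},\qquad\delta=\frac{\eta}{n+1},\qquad D=\frac{n\ln2}{\delta}.$$
Let $c_1<\cdots<c_K$ be the powers of two $c\le2^{\lceil\log_2M\rceil}$ for which $Z_c\ge Z_1/\delta$. They are consecutive powers of two, and $K\le\lceil\log_2M\rceil$. At any capacity $C\le M$ outside $\bigcup_k(c_k/2,c_k]$, the best single product earns at least $\delta Z_C$. If $K\ge1$, the other capacities are served by the following algorithm.

**RandomWindow**

**Inputs:** The capacities $c_k$, their optimal assortments and profits $z_k$, and the rates $\mu_k$ from Lemma 2.5.

**Description:** Let $\tau_k=\mu_1+\cdots+\mu_k$, with $\tau_0=0$. Draw $\xi$ uniformly from $[-D,\tau_K]$, and let $\ell_j$ be the length of $[\tau_{j-1},\tau_j]\cap[\xi,\xi+D]$. Run TrackMNL from the empty list with targets $F_k=\delta\sum_{j\le k}\ell_jz_j$.

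**Output:** The resulting ranking $\sigma$.

*Proof of the upper bound in Theorem 2.2.* We first check the hypotheses of Lemma 2.4. By Lemma 2.5(c),
$$F_k+Z_1\le\delta nz_k+\delta z_k=\eta z_k.$$
Put $y_j=\delta(\ell_1+\cdots+\ell_j)\le n\ln2$. Since $\delta\le1/32$ and $\eta n\le1/16$, we have
$$U_j\le\frac{\delta+y_j}{1-\eta}\le y_j+0.1.$$
In particular, $\eta e^{U_K}<1$, so the lemma applies.

Fix $C\in(c_k/2,c_k]$. Suppose that some $t\in[\tau_{j-1},\tau_j]$ satisfies
$$0\le t-\xi<D\,\kappa(j-k). \tag{5}$$
Lemma 2.5(c) gives $\mu_j\le n$, so $y_j\le\delta(t-\xi)+1/16$. Since $\kappa(j-k)>0$, it follows that
$$e^{U_j}\le2\cdot2^{n\kappa(j-k)}\le2^{\,n+1-(j-k)}.$$
The length of the list after stage $j$ is then at most
$$\eta e^{U_j}(c_1+\cdots+c_j)\le2^{-n-3}\cdot2^{\,n+1-(j-k)}\cdot2c_j=c_k/2<C.$$
Thus (5) implies that stage $j$ is completed within the first $C$ positions.

Profit increases along the list, so $f(\sigma[C])$ is at least the target of the last stage completed within these positions. Therefore,
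$$f(\sigma[C])\ge\delta\sum_{j=1}^Kz_j\int_{\tau_{j-1}}^{\tau_j}\mathbb 1\big[0\le t-\xi<D\kappa(j-k)\big]\,dt.$$
For each fixed $t$, event (5) has probability $D\kappa(j-k)/(D+\tau_K)$. By Lemma 2.5(a),
$$\mathsf E[f(\sigma[C])]\ge\frac{\delta D}{D+\tau_K}\,z_k\ge\frac{Z_C}{\beta},\qquad\text{where}\quad\beta=\frac1\delta+\frac{\tau_K}{n\ln2}.$$

Now use RandomWindow and the best single product with probabilities proportional to $\beta$ and $1/\delta$. By (3) and Lemma 2.5(b),
$$\Pi_{\rm MNL}(M)\le\frac{\lceil\log_2M\rceil+n}{n^2\ln2}+(n+1)2^{n+4}.$$
Take $n=\lfloor\log_2(L/\ln^4L)\rfloor$ for large $M$. The first term is $(1+o(1))L/\ln^2L$, and the second is $O(L/\ln^3L)$. □

### 2.3 A Matching Lower Bound

A *staircase instance* is specified by $J>1$ and integers $n_1,\ldots,n_K$ with $n_1\ge J$ and $n_{k+1}\ge Jn_k$. Group $k$ has $n_k$ products, each with profit $J^k$ and weight $J/n_k\le1$. Offering group $k$ shows that
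$$Z_{n_k}\ge(1-1/J)J^k. \tag{6}$$

**Lemma 2.6** (Staircase Inequalities)**.** *Given a ranking $\sigma$, let $B_k$ consist of the members of $\sigma[n_k]$ that belong to groups $1,\ldots,k$. Put $a_k=f(B_k)/J^k$, $Q_k=1+V(B_k)$, and $n_{K+1}=\infty$. Then*

(a) $\displaystyle \frac{f(\sigma[n_k])}{J^k}\le a_k+\frac{J^2n_k}{n_{k+1}Q_k}$;

(b) $\displaystyle \Big(1-\frac1J\Big)\sum_{j\le k}a_j\le\ln Q_k\le\ln(1+kJ)$.

*Proof.* Every product in a group after $k$ has $v_iw_i\le J^{k+2}/n_{k+1}$, and $\sigma[n_k]$ contains at most $n_k$ of them. This gives (a).

For (b), set $B_0=\emptyset$, $a_0=0$, and $Q_0=1$. The sets $B_k$ are nested, and the profits in $B_k$ are at most $J^k$. Hence $R(B_k)\le R(B_{k-1})+J^k(Q_k-Q_{k-1})$, which rearranges to
$$Q_k(1-a_k)\ge Q_{k-1}(1-a_{k-1}/J).$$
Since $0\le a_j<1$, we obtain
$$\ln Q_k\ge\sum_{j\le k}\ln\frac{1-a_j/J}{1-a_j}=\sum_{j\le k}\int_{a_j/J}^{a_j}\frac{dt}{1-t}\ge\Big(1-\frac1J\Big)\sum_{j\le k}a_j.$$
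The remaining inequality holds because each group has total weight $J$. □

*Proof of the lower bound in Theorem 2.2.* Choose
$$b=\lceil L\rceil,\quad n_k=b^k,\quad K=\lfloor L/\ln b\rfloor,\quad J=\sqrt{\ln L},\quad\Pr\{X=n_k\}\propto J^{-k}. \tag{7}$$
Then $n_K\le M$ and $N\le2M$. By (6), $\sum_kJ^{-k}Z_{n_k}\ge(1-o(1))L/\ln L$. By Lemma 2.6, every ranking satisfies
$$\sum_kJ^{-k}f(\sigma[n_k])\le\frac{J}{J-1}\ln(1+KJ)+\frac{KJ^2}{b}=(1+o(1))\ln L.$$
Dividing the two estimates proves the bound. □

## 3. The Markov Chain Model

Under Markov chain choice, there is no single number like $V(S)$ that summarizes the effect of the products already listed. Even so, one of the two factors of $\ln\ln M$ survives.

**Theorem 3.1** (Price of Nestedness under Markov Chain Choice)**.** *We have*
$$\Pi_{\rm MC}(M)=(1+o(1))\frac{\ln M}{\ln\ln M}.$$

### 3.1 Thinning an Assortment

For a set $S$, the *$S$-killed walk* is the customer's walk, terminated as soon as it would enter $S$. Let $P_S$ be the restriction of $P$ to the products outside $S$. For a function $h$ on these products, write $\nu h=\sum_{i\notin S}\nu_ih(i)$. We call $h$ *excessive* if $h\ge0$ and $P_Sh\le h$.

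Let $g^{S,A}$ be the value function for optimally stopping the $S$-killed walk, when stopping at $i$ pays $w_i\mathbb 1[i\in A]$ and termination pays zero. It satisfies
$$g^{S,A}(i)=\max\big\{w_i\mathbb 1[i\in A],\ (P_Sg^{S,A})(i)\big\},$$
so it is excessive. The number $\nu g^{S,A}$ measures how much profit can still be drawn from $A$ once $S$ has been listed. Clearly, $\nu g^{\emptyset,A}\ge f(A)$.

Let $q_i$ be the probability that the $S$-killed walk visits $i$. For $T$ disjoint from $S$,
$$\nu g^{S\cup T,A}\ge\nu g^{S,A}-\sum_{i\in T}q_i\,g^{S,A}(i). \tag{8}$$
To see this, keep the stopping rule that was optimal for $S$. A reward is lost only if the walk enters $T$ no later than the stopping time. Given that it first does so at $i$, the expected reward lost is at most $g^{S,A}(i)$.

The key lemma extracts a small fraction $x$ of the value of $A$ using few products. It does so while destroying little more than the fraction $x$ of any one prescribed future value. Its proof appears in Appendix C.

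**Lemma 3.2** (Thinning)**.** *Fix sets $S$ and $A$, a function $h$ that is excessive for the $S$-killed walk, an integer $r\ge2$, and $\epsilon>0$. If $0<x\le\epsilon/((1+\epsilon)r)$, there is a random set $T\subseteq A\setminus S$ with $|T|\le\lceil|A|/r\rceil$ such that*
$$\mathsf E[f(S\cup T)]\ge\Big(1-\frac1r\Big)x\,\nu g^{S,A}\qquad\text{and}\qquad\mathsf E\Big[\sum_{i\in T}q_ih(i)\Big]\le(1+\epsilon)x\,\nu h.$$

We also need to ensure that later entries do not reduce a profit already achieved.

**Lemma 3.3** (Pruning)**.** *For each list $(i_1,i_2,\ldots)$ of distinct products, there is a ranking $\sigma$ with $f(\sigma[C])\ge f(\{i_1,\ldots,i_t\})$ whenever $t\le C$.*

*Proof.* Let $u_S(j)$ be the expected profit from a customer who starts at $j$ and is offered $S$. For $T$ disjoint from $S$, the Markov property gives
$$u_{S\cup T}(j)-u_S(j)=\sum_{i\in T}\Pr\nolimits_j\{\text{the walk first enters }S\cup T\text{ at }i\}\,\big(w_i-u_S(i)\big).$$
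Scan the list, and keep $i$ exactly when $w_i>u_S(i)$, where $S$ is the set kept so far. By the identity, $u_S$ never decreases at any state, so the profit never decreases along the kept list. Moreover, each discarded product continues to satisfy $w_i\le u_S(i)$. Applying the identity with $T$ equal to the discarded set shows that, after $t$ steps, $f(S)\ge f(\{i_1,\ldots,i_t\})$. Since $|S|\le t$, the kept list has the required property. □

### 3.2 Proof of Theorem 3.1

*Upper bound.* Fix the distribution of $X$, an integer $b\ge2$, and $\epsilon>0$. Let $K=\lceil\log_bM\rceil$, and let $A_k$ be optimal for capacity $b^k$. Put $\omega_1=\Pr\{X\le b\}$ and $\omega_k=\Pr\{b^{k-1}<X\le b^k\}$ for $k\ge2$. Also put
$$d_k=K-k+1+2b/\epsilon.$$

Start with $S_0=\emptyset$. Given $S_{k-1}$, apply Lemma 3.2 with
$$S=S_{k-1},\quad A=A_k,\quad h=\sum_{l>k}\omega_l\,g^{S_{k-1},A_l},\quad r=2b,\quad x=\frac1{(1+\epsilon)d_k},$$
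and let $S_k=S_{k-1}\cup T$. Step $k$ adds at most $\lceil b^{k-1}/2\rceil$ products, so $|S_k|\le b^{k-1}$ by induction.

Define
$$a_k=\omega_k\,\mathsf E\big[\nu g^{S_{k-1},A_k}\big]\qquad\text{and}\qquad H_k=\sum_{l\ge k}\omega_l\,\mathsf E\big[\nu g^{S_{k-1},A_l}\big].$$
Then $H_1\ge\sum_l\omega_lZ_{b^l}\ge\mathsf E[Z_X]$ and $H_{K+1}=0$. By (8) and the second conclusion of Lemma 3.2,
$$H_{k+1}\ge(1-1/d_k)(H_k-a_k).$$
Since $d_{k+1}=d_k-1$, this says that $a_k/d_k\ge H_k/d_k-H_{k+1}/d_{k+1}$. The first conclusion of Lemma 3.2 now gives
$$\sum_k\omega_k\,\mathsf E[f(S_k)]\ge\frac{1-1/(2b)}{1+\epsilon}\sum_k\frac{a_k}{d_k}\ge\frac{1-1/(2b)}{1+\epsilon}\cdot\frac{\mathsf E[Z_X]}{d_1}.$$

List the products in the order in which they were added, and apply Lemma 3.3. The resulting ranking earns at least $f(S_k)$ at every capacity $C\ge b^{k-1}$. Some realization does at least as well as the expectation, so
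$$\Pi_{\rm MC}(M)\le\frac{1+\epsilon}{1-1/(2b)}\left(\lceil\log_bM\rceil+\frac{2b}{\epsilon}\right).$$
Taking $b=\lceil L/\ln^3L\rceil$ and $\epsilon=1/\ln L$ gives $(1+o(1))L/\ln L$.

*Lower bound.* Use the parameters in (7), with $b^k$ products of profit $J^k$ in group $k$. The customer visits a uniformly random product of group 1, then a uniformly random product of group 2, and so on, and leaves after group $K$. Thus $Z_{n_k}\ge J^k$.

Given a ranking, define $B_k$ and $a_k=f(B_k)/J^k$ as in Lemma 2.6. A single product of group $l$ earns $(J/b)^l$, so (1) gives $J^{-k}f(\sigma[n_k])\le a_k+J/b$.

Let $p_k$ be the probability of a purchase from $B_k$, with $p_0=0$. Profits increase along each walk. A customer who buys from $B_{k-1}$ therefore yields no more when offered the larger set $B_k$, while a new buyer yields at most $J^k$. Hence
$$a_k\le a_{k-1}/J+p_k-p_{k-1}.$$
Summing gives $(1-1/J)\sum_ka_k\le1$, and so
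$$\sum_kJ^{-k}f(\sigma[n_k])\le\frac{J}{J-1}+\frac{KJ}{b}=1+o(1).$$
Since $\sum_kJ^{-k}Z_{n_k}\ge K=(1-o(1))L/\ln L$, the result follows. □

## 4. The Nested Logit Model and General Regular Models

For the remaining two classes we obtain the price exactly, for every $M$.

**Theorem 4.1** (Price of Nestedness under Nested Logit)**.** *For every $M\ge2$,*
$$\Pi_{\rm NL}(M)=\Pi_{\rm REG}(M)=\sum_{m=1}^M\big(\sqrt m-\sqrt{m-1}\big)^2\le1+\tfrac14\ln M.$$
*With one nest and any fixed $\gamma\in(0,1)$, the supremum of the price is already at least $\frac\gamma4\ln M-O(1)$.*

*Proof.* For the upper bound, let $A$ be optimal for capacity $m$, and list it in decreasing order of $w_i\theta_i(A)$. By regularity, this ranking $\sigma_m$ satisfies
$$f(\sigma_m[C])\ge Z_m\min\{C,m\}/m. \tag{9}$$
Put $\phi_m=\mathsf E[\min\{X,m\}]$. The best ranking earns at least $Z_m\phi_m/m$ for every $m$, so the ratio in (2) is at most $\mathsf E[X/\phi_X]$. Since $\Pr\{X\ge m\}=\phi_m-\phi_{m-1}$, summation by parts gives
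$$\mathsf E\left[\frac X{\phi_X}\right]=1+\sum_{m=2}^M(\phi_m-\phi_{m-1})\left(\frac m{\phi_m}-\frac{m-1}{\phi_{m-1}}\right).$$
With $t=\phi_m/\phi_{m-1}$, the $m$th term is
$$2m-1-(m-1)t-\frac mt\le2m-1-2\sqrt{m(m-1)}=\big(\sqrt m-\sqrt{m-1}\big)^2.$$

For the lower bound, fix $\gamma\in(0,1)$ and put $s_m=m^{\gamma/2}$. For $m=1,\ldots,M$, group $m$ has $m$ products, each with weight $\epsilon^m/m$ and profit $s_m\epsilon^{-m\gamma}$. All products lie in one nest. Suppose that the lowest-numbered group represented in $S$ is $m$, and that $S$ has $a$ of its products. As $\epsilon\to0$,
$$V(S)\sim\frac am\,\epsilon^m\qquad\text{and}\qquad R(S)\sim\frac am\,s_m\epsilon^{m(1-\gamma)},$$
so $f(S)\to a^\gamma/s_m$. There are finitely many sets, so we may work with these limiting profits. In particular, $Z_m\ge s_m$.

Given a nonempty ranking, let $C^*\le M$ maximize $f(\sigma[C])$, and let $m$ be the lowest group represented in $\sigma[C^*]$. We claim that
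$$f(\sigma[C])\le\min\{C,m\}^\gamma/s_m\qquad\text{for all }C\le M. \tag{10}$$
This holds at $C^*$. By maximality, it also holds whenever $C\ge C^*$ or $C\ge m$. For $C<C^*$, the lowest group in $\sigma[C]$ is at least $m$, so $f(\sigma[C])\le C^\gamma/s_m$. This proves (10).

Choose $X$ with $\Pr\{X\ge l\}=1/(s_l+s_{l-1})$ for $1\le l\le M$. Then
$$\mathsf E[\min\{X,m\}^\gamma]=\sum_{l\le m}\frac{s_l^2-s_{l-1}^2}{s_l+s_{l-1}}=s_m,$$
so every ranking earns at most $1$ by (10). On the other hand,
$$\mathsf E[Z_X]\ge\sum_{m=1}^M\frac{s_m-s_{m-1}}{s_m+s_{m-1}}=1+\sum_{m=2}^M\tanh\left(\frac\gamma4\ln\frac m{m-1}\right).$$
The right side is $\frac\gamma4\ln M+O(1)$, and it is at most $1+\frac14\ln M$. As $\gamma\to1$, it converges to $\sum_m(\sqrt m-\sqrt{m-1})^2$. □

Without a bound on the weights, deterministic rankings do not distinguish among the models.

**Proposition 4.2** (Deterministic Price with Arbitrary Weights)**.** *The supremum of the deterministic price is $\sqrt M$ for each of the MNL, Markov chain, nested logit, and regular classes.*

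*Proof.* Example 2.1 gives the lower bound. At every capacity $C\le M$, the ranking $\sigma_1$ earns at least the fraction $Z_1/Z_M$ of $Z_C$. By (9) and (1), the ranking $\sigma_M$ earns at least the fraction $Z_M/(MZ_1)$. The product of these fractions is $1/M$, so one of them is at least $1/\sqrt M$. □

## 5. Extensions and Future Work

Our results also cover the two extremes of the latent-class logit model. Suppose that there are $m$ classes, with proportions $\lambda_j$ and optimal profits $Z_C^j$. Then $Z_C\le\sum_j\lambda_jZ_C^j$. Choosing a class uniformly at random and using its random ranking from Theorem 2.2 shows that the price is at most $m\,\Pi_{\rm MNL}(M)$. For fixed $m$, the worst price is therefore of order $\ln M/(\ln\ln M)^2$.

With an unrestricted number of classes, the worst price equals $\Pi_{\rm REG}(M)$. Indeed, the instances in Theorem 4.1 are random utility models, hence finite mixtures of preference orders, and each preference order is a limit of MNL models. We have not determined the rate when the number of classes grows slowly with $M$.

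The hard instances use profits that span many orders of magnitude. It would be useful to know the exact MNL price for moderate $M$, or under a bound on the ratio between the largest and smallest profits. We have also assumed that the choice model is known. RandomWindow uses only $O(\log M)$ optimal assortments, which may make it a convenient starting point when the weights must be learned from sales.

## A. Proof of Lemma 2.5

Consider the linear program that minimizes $\sum_j\mu_j$ subject to (a) and $\mu\ge0$. It is feasible, since $\mu_j=1$ for all $j$ satisfies (a). Its dual maximizes $\sum_kp_kz_k$ over $p\ge0$, subject to
$$z_j\sum_kp_k\,\kappa(j-k)\le1\qquad\text{for all }j.$$

Take a feasible $p$. For each integer $l\le K$, let $W_l=\sum_{k=\max\{l,1\}}^Kp_k$. The number of integers $l$ with $j-n<l\le j$ and $l\le k$ is $n\kappa(j-k)$. The dual constraint therefore reads
$$z_j\cdot\frac1n\sum_{l=j-n+1}^jW_l\le1.$$
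If $p_j>0$, all of these $W_l$ are positive. The inequality between the arithmetic and harmonic means then gives
$$z_j\le\frac1n\sum_{l=j-n+1}^j\frac1{W_l}.$$
Multiplying by $p_j$ and summing over $j$, we obtain
$$\sum_jp_jz_j\le\frac1n\sum_{\substack{2-n\le l\le K\\W_l>0}}\frac1{W_l}\sum_{j\ge l}p_j\le\frac{K+n-1}{n}.$$
By duality, some $\mu\ge0$ satisfies (a) and (b).

To obtain (c), put $\Phi_k=\sum_{j\le k}\mu_jz_j$, and extend both $\Phi_k$ and $z_k$ by their last values for $k>K$. Condition (a) says that $\Phi_k+\cdots+\Phi_{k+n-1}\ge nz_k$. Also,
$$\sum_j\mu_j=\frac{\Phi_K}{z_K}+\sum_{k<K}\Phi_k\left(\frac1{z_k}-\frac1{z_{k+1}}\right).$$
Replace each $\Phi_k$ by $\min\{\Phi_k,nz_k\}$. The sequence remains nondecreasing, so it defines new nonnegative rates, and their sum is no larger. Condition (a) survives, because any changed term in its $k$th sum is by itself at least $nz_k$. The new rates satisfy (c). □

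## B. Proof of Theorem 2.3

Fix $0<\epsilon<1$, and let $M$ be large.

### B.1 Upper Bound

Define $\rho$ by $1/\rho=(2+\epsilon)L/\ln^2L$, and put $\eta=2\rho$ and $\rho'=\rho/(1-2\rho)$. Let $S_0$ consist of the best single product. Let $c_0$ be the largest $C\le M$ with $\rho Z_C\le Z_1$. If $c_0=M$, the list $S_0$ already earns at least $\rho Z_C$ at every capacity.

Otherwise, let $K$ be the largest integer with $e^{-(K+1)\rho'}\ge16\rho$. For $1\le k\le K$, set
$$b_k=\left\lfloor\frac{e^{-(k+1)\rho'}}{8\rho}\right\rfloor\ge2,\qquad c_k=b_kc_{k-1},\qquad z_k=Z_{c_k},\qquad F_k=\rho z_k,$$
and run TrackMNL from $S_0$.

By the choice of $c_0$, we have $Z_1<\rho z_k$, so $F_k+Z_1\le\eta z_k$. Since $V(S_0)\le1$, we have $U_k\le\ln2+(k+1)\rho'$. Therefore,
$$\eta e^{U_k}\le4\rho e^{(k+1)\rho'}\le\frac1{2b_k}.$$
Lemma 2.4 applies, and stage $k$ appends at most $c_{k-1}/2$ products. Stages $1,\ldots,k$ together append fewer than $c_{k-1}$ products, so the list has length at most $c_{k-1}$ after stage $k$. For $c_{k-1}<C\le c_k$, it follows that $f(\sigma[C])\ge\rho z_k\ge\rho Z_C$. For $C\le c_0$, we have $f(\sigma[C])\ge Z_1\ge\rho Z_C$.

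It remains to check that $c_K\ge M$. Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
$$\ln c_K\ge\sum_{k=1}^K\left(\ln\frac1{16\rho}-(k+1)\rho'\right)=(1+o(1))\frac{\ln^2(1/\rho)}{2\rho}=\Big(1+\frac\epsilon2+o(1)\Big)L.$$
Hence the deterministic price is at most $1/\rho$.

### B.2 Lower Bound

Now define $\rho$ by $1/\rho=(2-\epsilon)L/\ln^2L$, and put
$$J=\ln(1/\rho),\qquad\lambda=\rho(1-3/J),\qquad K=\lceil(J+3\ln J)/\lambda\rceil.$$
Consider the staircase instance with
$$n_1=\lceil J\rceil\qquad\text{and}\qquad n_{k+1}=n_k\left\lceil J^3\max\{1,e^{J-(k-1)\lambda}\}\right\rceil.$$
Its largest group has at most $M$ products, because
$$\ln n_K\le\sum_{k\ge0}\max\{0,J-k\lambda\}+O(K\ln J)=(1+o(1))\frac{J^2}{2\rho}=\Big(1-\frac\epsilon2+o(1)\Big)L.$$

Suppose that some ranking has $f(\sigma[n_k])\ge\rho Z_{n_k}$ for every $k$. In the notation of Lemma 2.6, we show by induction that $a_k\ge\rho(1-2/J)$. If this holds for all smaller indices, then Lemma 2.6(b) gives $Q_k\ge Q_{k-1}\ge e^{(k-1)\lambda}$. The last term in Lemma 2.6(a) is then at most $e^{-J}/J=\rho/J$. By (6),
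$$a_k\ge\rho(1-1/J)-\rho/J,$$
which completes the induction.

Lemma 2.6(b) now yields
$$J+3\ln J\le K\lambda\le\ln(1+KJ)=J+2\ln J+o(1),$$
a contradiction for large $M$. Hence the deterministic price of this instance exceeds $1/\rho$. □

## C. Proof of Lemma 3.2

Write $g=g^{S,A}$. If $\nu g=0$, take $T=\emptyset$. Assume from now on that $\nu g>0$.

Let $G=(I-P_S)^{-1}$, so that $G_{ji}$ is the expected number of visits to $i$ by the killed walk started at $j$. That walk visits $i$ with probability $G_{ji}/G_{ii}$, and $(\nu G)_i=q_iG_{ii}$.

Put $m=g-P_Sg\ge0$, so that $g=Gm$. By the optimality equation for $g$, the set $A'=\{i:m_i>0\}$ is contained in $A\setminus S$, and $g(i)=w_i$ on $A'$. The numbers
$$s_i=\frac{q_iG_{ii}m_i}{\nu g},\qquad i\in A',$$
form a probability distribution.

**Step 1: Discarding harmful products.** Let
$$B=\{i\in A':h(i)\,\nu g>(1+\epsilon)\,w_i\,\nu h\}.$$
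We claim that $s(B)\le1/(1+\epsilon)$. Let $e_i$ be the probability that the killed walk first enters $B$ at $i$. The quantity $s(B)\,\nu g$ is the expected sum of $m_i$ over all visits to products $i\in B$. From the first such visit onward, the expected sum of $m$ over *all* visits is the value of $Gm=g$ at the entry point. Hence
$$s(B)\,\nu g\le\sum_{i\in B}e_ig(i)=\sum_{i\in B}e_iw_i.$$
Since $h$ is excessive, optional stopping gives $\sum_{i\in B}e_ih(i)\le\nu h$. If $\nu h>0$, the definition of $B$ now implies that $\sum_{i\in B}e_iw_i\le\nu g/(1+\epsilon)$. If $\nu h=0$, then $e_i=0$ for every $i\in B$, because $h>0$ on $B$. The claim follows in both cases.

**Step 2: Sampling.** Put $x'=x/s(A'\setminus B)$. By Step 1 and the bound on $x$, we have $x'\le1/r$. Define
$$p_i=x'G_{ii}m_i/w_i\quad\text{for }i\in A'\setminus B,$$
and let $p_i=0$ otherwise. Since $G_{ii}m_i\le g(i)=w_i$ on $A'$, each $p_i$ is at most $1/r$. Moreover,
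$$\sum_ip_iq_iw_i=x\,\nu g. \tag{11}$$

Partition $A$ into $\lceil|A|/r\rceil$ blocks of size at most $r$. Independently in each block, select at most one product, choosing $i$ with probability $p_i$. Let $T$ be the selected set. Then $|T|\le\lceil|A|/r\rceil$, and $\Pr\{i,j\in T\}\le p_ip_j$ for $i\ne j$.

**Step 3: Verifying the two bounds.** No product of $B$ is selected, so (11) gives
$$\mathsf E\Big[\sum_{i\in T}q_ih(i)\Big]\le(1+\epsilon)\frac{\nu h}{\nu g}\sum_ip_iq_iw_i=(1+\epsilon)x\,\nu h.$$

When $S\cup T$ is offered, the customer buys $i\in T$ if the killed walk visits $i$ before any other product of $T$. The probability that it visits $j$ and later visits $i$ is $q_jG_{ji}/G_{ii}$. By a union bound,
$$\mathsf E[f(S\cup T)]\ge\sum_ip_iq_iw_i-\sum_jp_jq_j\sum_{i\ne j}p_iw_i\frac{G_{ji}}{G_{ii}}.$$
When $p_j>0$, the inner sum is at most $x'(Gm)_j=x'w_j$. Using (11) once more, we conclude that
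$$\mathsf E[f(S\cup T)]\ge(1-x')\,x\,\nu g\ge\Big(1-\frac1r\Big)x\,\nu g.\qquad\square$$
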